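\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\MEA}{M^{\mathrm{EA}}}

\begin{document}

\title{Fundamental Limit of Locally Private Estimation with Shared Entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study locally private estimation when the clients share an entangled state supplied by an untrusted source. Data, reports and server are classical, and each report must satisfy the usual privacy constraint whatever state is supplied. For every matrix of positive privacy budgets on a finite alphabet and every linear query, we show that the leading constant of the minimax mean squared error is the value of a semidefinite program of polynomial size. The converse covers quantum messages and arbitrary interaction. The achievability uses one round, in which the server adds up the reports. We solve the program for discrete distribution estimation under local differential privacy (LDP) and utility-optimized LDP, for all parameters. The result is strictly below the classical fundamental limit exactly when there are at least three symbols and at least two are sensitive. For mean estimation on the unit sphere of $\R^d$ under $\epsilon$-LDP, the constant is $1+(\sqrt{de^\epsilon}+\sqrt{d+e^\epsilon-1})^2/(e^\epsilon-1)^2$. For $1\le\epsilon\le d$, entanglement thus lowers the error from order $d/(n\epsilon)$ to order $(1+de^{-\epsilon})/n$.
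\end{abstract}

\section{Introduction}
Under local differential privacy (LDP) \cite{klnrs,djw}, each client randomizes its own record, so that nobody else has to be trusted. The accuracy lost in this way is now known exactly for several basic tasks. For discrete distribution estimation, the optimal privacy--utility tradeoff (PUT) is attained by subset selection and block design schemes \cite{yb,pnl}. Utility-optimized LDP (ULDP) \cite{mk} protects only the sensitive symbols, and its optimal PUT was recently determined by Yoon, Park, Nam and Lee \cite{ypnl}. They propose extending the analysis to other privacy constraints. A natural general class is context-aware LDP \cite{abkrs}, which gives each ordered pair of symbols its own budget.

These limits assume that the clients use classical randomness. Many protocols also give the clients a public coin. The coin needs no trust, because each report is private for every value of the coin. Suppose that the coin is replaced by a quantum system. Each client measures its share in a way that depends on its record, and reports the outcome. If the report is private for every state of the share, the client has the same guarantee as before. However, the reports are no longer independent given a coin, and the classical converse proofs do not apply.

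It is therefore unclear how much of the known cost is forced by the privacy guarantee, and how much by the restriction to classical randomness. We answer this question exactly.

\subsection{Our Contribution}
Our main result is the optimal PUT with shared entanglement, including its leading constant, for every context-aware constraint with positive budgets and every linear query (Theorem~\ref{thm:main}). A private unbiased report must satisfy certain matrix inequalities between its first two moments. Classically these conditions are only necessary. We show that with entanglement they determine the optimal error. The theorem has two main applications.
\begin{itemize}
\item For distribution estimation we obtain a closed form under LDP, and the maximum of an explicit concave function of one variable under ULDP (Theorem~\ref{thm:uldp}). We determine exactly when these values are below the classical ones. Under LDP on three or more symbols, they cannot be reached by sending quantum states from unentangled clients.
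\item For mean estimation on the sphere we obtain a closed form (Theorem~\ref{thm:sphere}), and the gain is unbounded. At $\epsilon=\ln d$, the error is about twice the non-private error. Classically it is $\Omega(d/\ln d)$ times the non-private error.
\end{itemize}
For the converse, we bound the Fisher information of a whole protocol by that of an \emph{operator model} for one client, and extract feasible moments from this model. For achievability, we introduce \textbf{moment kernel schemes}, which turn any feasible moments into private measurements.

\subsection{Paper Outline}
Section~\ref{sec:form} defines the model and Section~\ref{sec:prelim} reviews earlier work. Section~\ref{sec:main} states the results. Sections~\ref{sec:conv} and~\ref{sec:ach} prove the two parts of the main theorem. Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:concl} lists open problems. The appendices prove the remaining results.

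\subsection{Notations and Terminologies}
We write $[w]=\{1,\dots,w\}$. The probability simplex on $[w]$ is $\Delta_w$, its relative interior is $\Delta_w^\circ$, and $\vec\Delta_w=\{h\in\R^w:\sum_xh_x=0\}$. Standard basis vectors are denoted by $e_x$, and $u^{\otimes2}=uu^T$. The symbol $\preceq$ is the positive semidefinite (PSD) order. For a family $(C_x)$ of vectors or matrices and $h\in\R^w$, we put $C_h=\sum_xh_xC_x$. In particular, $C_P$ is the average under a distribution $P$.

All Hilbert spaces are finite-dimensional. A state is a PSD operator of trace one. A measurement is a finite family of PSD operators summing to $I$. Throughout,
\[
E=e^\epsilon,\qquad \tau=\frac{E+1}{E-1},\qquad\text{so that}\quad \tau^2-1=\frac{4E}{(E-1)^2}.
\]

\section{Problem Formulation}\label{sec:form}
There are $n$ clients with i.i.d. records $X_1,\dots,X_n\sim P$ in $\X=[w]$, $w\ge2$. A \textbf{query} is a family of vectors $\mu_x\in\R^d$, scaled so that $\|\mu_x\|\le1$. The server estimates $\mu_P$. Distribution estimation is the case $\mu_x=e_x$. The \textbf{estimation error} of an estimate $\hat\mu$ is
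\[
R_n=\sup_P\Ex\|\hat\mu-\mu_P\|^2 .
\]
A \textbf{privacy matrix} $\beps$ assigns a budget $\epsilon_{xx'}\in(0,\infty]$ to each ordered pair $x\ne x'$. The pair is \emph{constrained} if its budget is finite, and we then write $E_{xx'}=e^{\epsilon_{xx'}}$. A classical mechanism $Q$ is $\beps$-private \cite{abkrs} if $Q(y|x)\le E_{xx'}Q(y|x')$ for all $y$ and all constrained pairs. The constant matrix gives $\epsilon$-LDP.

\begin{definition}\label{def:ea}
An \textbf{entanglement-assisted (EA) scheme} consists of an $n$-partite state $\rho$, a measurement $(\Lambda^{(i)}_{y|x})_y$ for each client $i$ and record $x$, and an estimator $\hat\mu(y^n)$. The reports have the distribution
\[
p(y^n|x^n)=\tr\Big[\rho\bigotimes_{i=1}^n\Lambda^{(i)}_{y_i|x_i}\Big].
\]
The scheme is \textbf{$\beps$-private} if, for all $i$, all $y$ and all constrained pairs,
\begin{equation}\label{eq:priv}
\Lambda^{(i)}_{y|x}\preceq E_{xx'}\Lambda^{(i)}_{y|x'}.
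\end{equation}
It is \textbf{$(v,\epsilon)$-ULDP}, with sensitive set $[v]$, if each output $y$ of each client is of one of two types:
\begin{enumerate}
\item \emph{protected}: $\Lambda^{(i)}_{y|x}\preceq E\Lambda^{(i)}_{y|x'}$ for all $x,x'$;
\item \emph{invertible}: $\Lambda^{(i)}_{y|x}\neq0$ for exactly one $x$, and this $x$ is not sensitive.
\end{enumerate}
\end{definition}
One-dimensional shares give the classical definitions of \cite{abkrs,mk}, and diagonal operators give public-coin schemes. The case $v=w$ is $\epsilon$-LDP. A $(v,\epsilon)$-ULDP scheme is private for the \textbf{high--low matrix}, in which $\epsilon_{xx'}=\epsilon$ if $x\le v$ and $\epsilon_{xx'}=\infty$ otherwise.

\begin{remark}
A client has to trust only its own measurement. Let an adversary prepare $\rho$, keep all other shares, and obtain an outcome $z$ by measuring them after seeing the client's report $y$. The probability of $(y,z)$ is $\tr(\sigma_{y,z}\Lambda_{y|x})$ for some $\sigma_{y,z}\succeq0$ that does not depend on $x$. By \eqref{eq:priv}, the adversary's whole view is the output of a classical $\beps$-private mechanism.
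\end{remark}

We prove the converse for a much larger class.

\begin{definition}\label{def:prot}
An \textbf{$\beps$-private quantum protocol} consists of an estimator $\hat\mu(z)$ and a conditional distribution on a finite set of the form
\begin{equation}\label{eq:prot}
p(z|x^n)=\tr\Big[T_z\bigotimes_{i=1}^nC^{(i)}_{x_i}\Big],
\end{equation}
where $T_z\succeq0$, $C^{(i)}_x\succeq0$, and $C^{(i)}_x\preceq E_{xx'}C^{(i)}_{x'}$ for all constrained pairs.
\end{definition}
An EA scheme has this form, with $C_x^{(i)}=\sum_y|y\rangle\langle y|\otimes\Lambda^{(i)}_{y|x}$ and $T_{y^n}=|y^n\rangle\langle y^n|\otimes\rho$. So does a scheme in which client $i$ sends a private quantum state $C^{(i)}_x$ and the server measures all messages jointly.

The definition also covers every interactive protocol with finitely many rounds in which each client is private against an arbitrary partner. The behavior of client $i$ over all rounds has a PSD Choi operator $C^{(i)}_x$, and the rest of the network is described by operators $T_z\succeq0$ satisfying \eqref{eq:prot} \cite{gw,cdp}. A partner that feeds the client halves of maximally entangled states and stores the replies obtains a fixed multiple of $C_x^{(i)}$. Privacy therefore forces the operator inequalities.

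The \textbf{optimal PUT with shared entanglement} is
\[
\MEA=\lim_{n\to\infty}n\cdot\inf R_n ,
\]
where the infimum is over EA schemes that satisfy the given constraint. The existence of the limit is part of our results. We write $\MEA(\mu,\beps)$ in general, and $\MEA(w,v,\epsilon)$ for distribution estimation under $(v,\epsilon)$-ULDP. The classical counterpart of the latter is denoted by $M^*(w,v,\epsilon)$, as in \cite{ypnl}.

\section{Preliminaries and Related Works}\label{sec:prelim}
\subsection{Classical Estimation under LDP \& ULDP}
For distribution estimation under LDP, it is known \cite{yb,pnl} that
\begin{equation}\label{eq:Rk}
M^*(v,v,\epsilon)=\min_{k\in[v-1]}R^{\rm S}_k,\qquad R^{\rm S}_k=\frac{(v-1)^2(kE+v-k)^2}{vk(v-k)(E-1)^2}.
\end{equation}
For $v<w$, let $P^{(\alpha)}$ spread mass $\alpha$ uniformly on $[v]$ and mass $1-\alpha$ uniformly on the other symbols. Put
\[
U(\alpha)=1-\|P^{(\alpha)}\|^2=1-\frac{\alpha^2}{v}-\frac{(1-\alpha)^2}{w-v}.
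\]
Yoon \emph{et al.} \cite{ypnl} proved that $M^*(w,v,\epsilon)=\max_{\alpha\in[0,1]}\min_{t\in\Delta_v}M(\alpha,t)$ for an explicit function $M$. We use the following facts from their paper, and only for the comparison in Corollary~\ref{cor:strict}.
\begin{enumerate}
\item[(P1)] If $v=1$, then $M(\alpha,t)=U(\alpha)+2(1-\alpha)/(E-1)$. If $v\ge2$, then $M(1,\cdot)$ is minimized by a point mass, $M(\alpha,e_v)=\infty$, and for $k\in[v-1]$ their formula reads
\begin{align*}
M(\alpha,e_k)&=U(\alpha)+\alpha\Big(R^{\rm S}_k-\frac{v-1}v\Big)+(1-\alpha)R^{\rm N}_k,\\
R^{\rm N}_k&=\frac{v(v-1)^2}{k(v-k)(E-1)^2}+\frac1{E-1}\Big(\frac{(v-1)^2}{v-k}+\frac{v+1}k\Big).
\end{align*}
\item[(P2)] If $M(\alpha,t)<\infty$, their utility-optimized block design scheme gives an unbiased one-client estimate $\hat P_1$ with mean squared error $M(\alpha,t)$ at $P^{(\alpha)}$. It maps a sensitive symbol to a $k$-element set with probability $t_k$. If $\alpha<1$ and $\ell>v$, the value of $\langle e_\ell-P^{(1)},\hat P_1\rangle$ on such a set is a strictly monotone function of $k$; see \cite[Table I]{ypnl}.
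\end{enumerate}

For mean estimation on the unit sphere with $1\le\epsilon\le d\le n$, the classical error is $\Theta(d/(n\epsilon))$, even with full interaction \cite{bhow,dr}. The optimal unbiased mechanism was found in \cite{aft}. For general linear queries and small $\epsilon$, factorization norms, which are also semidefinite programs, describe the classical non-interactive error approximately \cite{enu}.

\subsection{Quantum Local Privacy}
Most earlier work lets each client send a quantum state of its own. This gives no advantage for binary records \cite{yh}. For larger alphabets, Yoshida \cite{y25} found an advantage in a utility built from the right logarithmic derivative (RLD) Fisher information. Nam \emph{et al.} \cite{nplb} found one in hypothesis testing, and Yoshida \cite{y26} determined the optimal error exponents and Holevo information as $\epsilon\to0$.

The closest model to ours is that of Jung, Nam and Lee \cite{jnl}, who obtain an advantage in private hypothesis testing from entanglement-assisted classical communication. Entanglement has also been studied in differential privacy for quantum systems \cite{wss,lgy} and in private sensor networks \cite{spencer}. We are not aware of an earlier exact minimax constant for estimation from entangled clients, or of a gain exponential in $\epsilon$.

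\subsection{Bayesian Cram\'er--Rao Bound and Quantum Metrology}
We use the following form of the van Trees inequality. Bilinear forms on $\vec\Delta_w$ are identified with their matrices in a fixed orthonormal basis, and $H$ is the matrix of $h\mapsto\mu_h$.

\begin{lemma}[\cite{gl}]\label{lem:vt}
Let $\varpi$ be a smooth prior density with compact support in $\Delta_w^\circ$ and finite Fisher information $J_\varpi$. Let $Z$ take finitely many values, with a distribution that is smooth in $P'\in\Delta_w^\circ$, has fixed support, and has Fisher information $J_{P'}$. Then every estimator satisfies
\[
\int\Ex_{P'}\|\hat\mu(Z)-\mu_{P'}\|^2d\varpi(P')\ge\tr\Big[H\Big(\int J_{P'}\,d\varpi(P')+J_\varpi\Big)^{-1}H^T\Big].
\]
\end{lemma}
Our overall plan follows \cite{ypnl}: apply this bound uniformly over mechanisms near a fixed distribution, and close the gap by a minimax argument. Our Fisher information bound is of the RLD type used in quantum channel estimation \cite{hayashi,kw}. In that field, entangled probes are known to attain single-letter bounds for one parameter \cite{zj}. Our shared state is the sine-weighted state from phase estimation \cite{bdm}. The form of Theorem~\ref{thm:main} parallels Tsirelson's description of quantum correlations by Gram matrices \cite{tsirelson}.

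\section{Main Results}\label{sec:main}
\begin{definition}
A family $\Sigma=(\Sigma_x)$ of real PSD $d\times d$ matrices is \textbf{feasible} if, for all constrained pairs,
\begin{equation}\label{eq:feas}
E_{xx'}\Sigma_{x'}-\Sigma_x\succeq\frac{E_{xx'}}{E_{xx'}-1}(\mu_x-\mu_{x'})^{\otimes2}.
\end{equation}
Its value at $P$ is $V(\Sigma,P)=\sum_xP_x(\tr\Sigma_x+\|\mu_x\|^2)-\|\mu_P\|^2$.
\end{definition}
To interpret this condition, define the \textbf{moment matrices}
\[
W_x=\begin{bmatrix}1&\mu_x^T\\ \mu_x&S_x\end{bmatrix},\qquad S_x=\Sigma_x+\mu_x^{\otimes2}.
\]
The quadratic form of $W_x$ at $(s,\theta)\in\R\times\R^d$ is $(s+\theta^T\mu_x)^2+\theta^T\Sigma_x\theta$. Since
\[
\min_s\{E(s+p')^2-(s+p)^2\}=-\frac E{E-1}(p-p')^2,
\]
a symmetric family $\Sigma$ is feasible if and only if
\begin{equation}\label{eq:mom}
W_x\succeq0\ \text{ for all }x,\qquad W_x\preceq E_{xx'}W_{x'}\ \text{ for all constrained pairs}.
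\end{equation}
In particular, the conditional covariances of a classical private unbiased estimate of $\mu_x$ are feasible. A feasible family need not arise in this way. Nevertheless, entangled clients can achieve the error that it predicts, and no protocol does better than the best such family.

\begin{theorem}\label{thm:main}
For every query $\mu$ and every privacy matrix $\beps$ on $[w]$,
\begin{equation}\label{eq:main}
\MEA(\mu,\beps)=\min_{\Sigma\ \mathrm{feasible}}\ \max_{P\in\Delta_w}V(\Sigma,P)=\min_{\substack{\Sigma\ \mathrm{feasible}\\ m\in\R^d}}\ \max_{x}\big\{\tr\Sigma_x+\|\mu_x-m\|^2\big\}.
\end{equation}
The limit is the same if the infimum of $R_n$ is taken over all $\beps$-private quantum protocols.
\end{theorem}
The last expression is a semidefinite program of size polynomial in $w$ and $d$. We next solve it for the problem of \cite{ypnl}. For $v\ge2$ and $\alpha\in[0,1]$, let
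\begin{equation}\label{eq:zeta}
\beta=\frac{v-2}v,\qquad s_\alpha=\frac{\alpha E-(1-\alpha)}{\alpha E+(1-\alpha)},\qquad \zeta_\alpha=\frac{s_\alpha}{\tau+\sqrt{\tau^2+(1-\beta)s_\alpha-\beta s_\alpha^2}}.
\end{equation}

\begin{theorem}\label{thm:uldp}
Let $\epsilon>0$.

\textbf{Case (a), LDP:} For $v\ge2$,
\[
\MEA(v,v,\epsilon)=\frac{v-1}v+\frac{2(v-1)E}{(E-1)^2(1+\beta\zeta_1^2)},\qquad \zeta_1=\frac1{\tau+\sqrt{\tau^2-1+4/v}}.
\]

\textbf{Case (b), ULDP:} For $1\le v<w$, we have $\MEA(w,v,\epsilon)=\max_{\alpha\in[0,1]}F(\alpha)$, where $F$ is the concave function
\begin{equation}\label{eq:F}
F(\alpha)=U(\alpha)+\frac{2(v-1)(\alpha E+1-\alpha)}{(E-1)^2(1+\beta\zeta_\alpha^2)}+\frac{(1-\alpha)(v-1+\sqrt{v+1})^2}{v(E-1)}.
\end{equation}
The middle term is read as $0$ if $v=1$. The same value is optimal among all quantum protocols that are private for the high--low matrix.
\end{theorem}

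\begin{corollary}\label{cor:strict}
If $v\ge2$ and $w\ge3$, then $\MEA(w,v,\epsilon)<M^*(w,v,\epsilon)$ for every $\epsilon>0$. In all other cases the two values are equal. Moreover,
\[
\lim_{v\to\infty}\frac{M^*(v,v,\epsilon)}{\MEA(v,v,\epsilon)}=2+2\tanh^2(\epsilon/4)\in(2,4).
\]
\end{corollary}
For fixed $v$ and $\epsilon\to0$, the ratio $M^*(v,v,\epsilon)/\MEA(v,v,\epsilon)$ tends to $v(v-1)/(2\lfloor v/2\rfloor\lceil v/2\rceil)$. This is the ratio found in \cite{y26} for other utilities with unentangled quantum messages. At every fixed $\epsilon$, however, such messages fall short.

\begin{proposition}\label{prop:prod}
Suppose that client $i$ sends a state $\rho^{(i)}_x$, $x\in[v]$, with $\rho^{(i)}_x\preceq E\rho^{(i)}_{x'}$ for all $x,x'$, and that the server measures the product state jointly. Even with public randomness, the error of distribution estimation satisfies
\[
\liminf_{n\to\infty}nR_n\ge\frac{v-1}v+\frac{2(v-1)E}{(E-1)^2}.
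\]
For $v\ge3$ this is strictly larger than $\MEA(v,v,\epsilon)$.
\end{proposition}

Finally, let $\X$ be the unit sphere of $\R^d$ and $\mu_x=x$. The definitions of Section~\ref{sec:form} apply, with operators that depend measurably on $x$.

\begin{theorem}\label{thm:sphere}
For every $d\ge1$ and $\epsilon>0$, the optimal PUT for mean estimation on the unit sphere under $\epsilon$-LDP is
\begin{equation}\label{eq:sphere}
\MEA=1+\frac{\big(\sqrt{de^\epsilon}+\sqrt{d+e^\epsilon-1}\big)^2}{(e^\epsilon-1)^2},
\end{equation}
and the limit is the same for quantum protocols. There is an absolute constant $C$ such that, for all $\epsilon\ge1$ and $n\ge Cd^6$, some EA scheme has $R_n\le C(1+de^{-\epsilon})/n$.
\end{theorem}
At $\epsilon=\ln d$, the value \eqref{eq:sphere} tends to $2$ as $d\to\infty$. The classical value is of order $d/\ln d$.

\section{Converse}\label{sec:conv}
Let $V^*$ be the middle expression in \eqref{eq:main}. We show that every sequence of $\beps$-private quantum protocols has $\liminf_n nR_n\ge V^*$.

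We begin with the program itself. The feasible set is closed and convex, and it contains $\Sigma_x=cI$ for large $c$. The minimum is attained because $\tr\Sigma_x\le\max_PV(\Sigma,P)$. The function $V$ is affine in $\Sigma$ and concave in $P$, so Sion's theorem \cite{sion} gives
\begin{equation}\label{eq:sion}
V^*=\max_{P\in\Delta_w}V^*(P)=\sup_{P\in\Delta_w^\circ}V^*(P),\qquad V^*(P):=\inf_{\Sigma\ \mathrm{feasible}}V(\Sigma,P).
\end{equation}
The second equality holds because $V^*(\cdot)$ is concave and nonnegative. Also, $V(\Sigma,P)=\min_m\sum_xP_x(\tr\Sigma_x+\|\mu_x-m\|^2)$. Exchanging this minimum with the maximum over $P$ gives the second equality in \eqref{eq:main}.

\subsection{Reduction to One Client}
Fix $P\in\Delta_w^\circ$ and $\kappa>1$.

\begin{definition}
An \textbf{operator model} consists of a state $\omega$ and PSD operators $(A_x)$ such that $A_x\preceq E_{xx'}A_{x'}$ for all constrained pairs, $\tr(\omega A_x)=1$ for all $x$, and $A_P\preceq\kappa I$. Its information form on $\vec\Delta_w$ is $G(h,h')=\operatorname{Re}\tr(\omega A_hA_{h'})$. Let $\mathcal G$ be the set of all such forms.
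\end{definition}
Taking direct sums shows that $\mathcal G$ is convex. It contains a positive definite form $G_0$. Indeed, let $Q$ be $w$-ary randomized response with a positive budget below all $\epsilon_{xx'}$. Then take diagonal operators with entries $\omega_{yy}=\sum_xP_xQ(y|x)$ and $(A_x)_{yy}=Q(y|x)/\omega_{yy}$.

\begin{proposition}\label{prop:fisher}
Let $P'\in\Delta_w^\circ$ satisfy $P_x\le\kappa P'_x$ for all $x$. For every $\beps$-private quantum protocol there is $G_{P'}\in\mathcal G$, continuous in $P'$, such that the Fisher information of $Z$ satisfies $J_{P'}\preceq nG_{P'}$.
\end{proposition}
\begin{proof}
Restrict the $i$-th space to the support of $\sum_xC^{(i)}_x$, on which $C^{(i)}_{P'}$ is invertible. Define
\[
A^{(i)}_x=(C^{(i)}_{P'})^{-1/2}C^{(i)}_x(C^{(i)}_{P'})^{-1/2},\qquad \omega_z=\Big(\bigotimes_iC^{(i)}_{P'}\Big)^{1/2}T_z\Big(\bigotimes_iC^{(i)}_{P'}\Big)^{1/2},\qquad\omega=\sum_z\omega_z .
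\]
We regard $A_x^{(i)}$ as acting on the $i$-th tensor factor. Then $p(z|x^n)=\tr[\omega_z\prod_iA^{(i)}_{x_i}]$ and $A^{(i)}_{P'}=I$. Since $\sum_zp(z|x^n)=1$, multilinearity gives
\[
\tr\Big[\omega\prod_iA^{(i)}_{g_i}\Big]=\prod_i\sum_xg_i(x)\qquad\text{for all }g_1,\dots,g_n\in\R^w .
\]
Take all but at most two of the $g_i$ equal to $P'$. This shows that $\tr\omega=1$, that $\tr(\omega A_x^{(i)})=1$, and that
\begin{equation}\label{eq:orth}
\tr(\omega A^{(i)}_hA^{(j)}_h)=0\qquad(i\ne j,\ h\in\vec\Delta_w).
\end{equation}
Each $(\omega,(A^{(i)}_x)_x)$ is thus an operator model, since $A_P^{(i)}\preceq\kappa A^{(i)}_{P'}$. Call its form $G_i$.

Under $P'$, the outcome $z$ has probability $\tr\omega_z$. The derivative of this probability in direction $h$ is $\tr(\omega_zD_h)$, where $D_h=\sum_iA_h^{(i)}$. By the Cauchy--Schwarz inequality and \eqref{eq:orth},
\[
J_{P'}(h,h)=\sum_{z:\,\omega_z\neq0}\frac{(\tr\omega_zD_h)^2}{\tr\omega_z}\le\tr(\omega D_h^2)=\sum_iG_i(h,h).
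\]
Take $G_{P'}=\frac1n\sum_iG_i$.
\end{proof}

\subsection{From Operator Models to Feasible Families}
\begin{proposition}\label{prop:extract}
If $G\in\mathcal G$ is positive definite, then $\tr(HG^{-1}H^T)\ge V^*(P)/\kappa$.
\end{proposition}
\begin{proof}
Let $(\omega,(A_x))$ be a model with form $G$. For $\theta\in\R^d$, let $h_\theta\in\vec\Delta_w$ satisfy $G(h_\theta,h)=\theta^T\mu_h$ for all $h\in\vec\Delta_w$, and put $O_\theta=A_{h_\theta}$. Taking $h=e_x-e_{x'}$ shows that, for some $m\in\R^d$ independent of $x$,
\[
\operatorname{Re}\tr(\omega O_\theta A_x)=\theta^T(\mu_x-m).
\]
Consider the real quadratic form $q_x(s,\theta)=\tr[\omega(sI+O_\theta)A_x(sI+O_\theta)]$. The terms that contain $s$ are $s^2+2s\theta^T(\mu_x-m)$. Hence there is a symmetric matrix $\Sigma_x$ with
\[
q_x(s,\theta)=\big(s+\theta^T(\mu_x-m)\big)^2+\theta^T\Sigma_x\theta .
\]
The operator inequalities give $q_x\ge0$, and $q_x\le E_{xx'}q_{x'}$ for constrained pairs. After the substitution $s\mapsto s+\theta^Tm$, this is \eqref{eq:mom}. So $\Sigma$ is feasible. Finally,
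\[
\sum_xP_xq_x(0,\theta)=\tr(\omega O_\theta A_PO_\theta)\le\kappa\tr(\omega O_\theta^2)=\kappa\,\theta^THG^{-1}H^T\theta .
\]
Sum over $\theta=e_1,\dots,e_d$. The left side becomes $\sum_xP_x(\tr\Sigma_x+\|\mu_x-m\|^2)\ge V(\Sigma,P)$.
\end{proof}

\begin{proof}[Proof of the converse part of Theorem~\ref{thm:main}]
Choose a prior $\varpi$ as in Lemma~\ref{lem:vt}, supported where $P_x\le\kappa P'_x$ for all $x$. Choose $n_0>0$ with $J_\varpi\preceq n_0G_0$. Neither choice depends on the protocol. By Proposition~\ref{prop:fisher},
\[
\int J_{P'}\,d\varpi+J_\varpi\preceq(n+n_0)G,\qquad G=\frac{n\int G_{P'}\,d\varpi+n_0G_0}{n+n_0}.
\]
A finite-dimensional convex set contains the mean of every bounded distribution on it. Thus $G\in\mathcal G$, and $G$ is positive definite. Lemma~\ref{lem:vt} and Proposition~\ref{prop:extract} give $R_n\ge V^*(P)/(\kappa(n+n_0))$ for every protocol. Let $n\to\infty$, then $\kappa\downarrow1$, and use \eqref{eq:sion}.
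\end{proof}

\section{Achievability: Moment Kernel Scheme}\label{sec:ach}
If the server adds up classical reports, their characteristic functions multiply. Privacy then constrains these functions at all frequencies, although the error depends only on their behavior near zero. A shared entangled state lets the clients multiply kernels that are defined \emph{only} near zero. Such kernels can be built from the moment matrices.

\subsection{Construction of Moment Kernel Schemes}
Let $\Sigma$ be feasible. In this section $\X$ may be infinite, provided that $\mu$ and $\Sigma$ are bounded and measurable. Let $\epsilon_0\in(0,\infty)$ be a lower bound on all budgets, and let $\bar s\ge1$ bound the absolute values of all entries of all $S_x$. For parameters $\eta\in(0,1/2]$ and an integer $L\ge2$, put
\[
B=d^2\bar s\coth(\epsilon_0/2),\qquad \delta=\frac{\eta}{LB\sqrt d}.
\]

\paragraph{Kernels}
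The kernels must equal one on the diagonal. We arrange this with an auxiliary mechanism whose outputs are $u=(a,a',\pm)$, where $a,a'\in[d]$. For $k\in[0,L\delta]^d$, define
\[
Q(a,a',\pm|x)=\frac1{2d^2}\pm\frac{(S_x)_{aa'}}{2B},\qquad g_{(a,a',\pm)}(k)=\eta\mp(1-\eta)Bk_ak_{a'} .
\]
The values of $2d^2Q$ lie within $\tanh(\epsilon_0/2)$ of $1$, so $Q$ is $\epsilon_0$-LDP. Since $B(L\delta)^2\le\eta/2$, we have $g_u\ge\eta/2$. Moreover,
\[
\sum_uQ(u|x)g_u(k)=\eta-(1-\eta)k^TS_xk .
\]
Let $\phi(k)=(1,\ii k)\in\mathbb C^{1+d}$, and define
\begin{equation}\label{eq:K}
K_x(k,k')=(1-\eta)\phi(k)^\dagger W_x\phi(k')+\sum_uQ(u|x)\sqrt{g_u(k)g_u(k')}.
\end{equation}
By \eqref{eq:mom} and the privacy of $Q$, the kernels $K_x$ are PSD, and so are $E_{xx'}K_{x'}-K_x$ for constrained pairs. We have $\phi(k)^\dagger W_x\phi(k')=1+\ii\mu_x^T(k'-k)+k^TS_xk'$. It follows that $K_x(k,k)=1$, and therefore $|K_x|\le1$. It also follows that
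\begin{align}
K_x(k,k')=1&+\ii(1-\eta)\mu_x^T(k'-k)-\frac{1-\eta}2(k'-k)^TS_x(k'-k)\nonumber\\
&-\frac12\sum_uQ(u|x)\Big(\sqrt{g_u(k')}-\sqrt{g_u(k)}\Big)^2.\label{eq:Kexp}
\end{align}

\paragraph{Privacy mechanism}
Each share has an orthonormal basis $|j\rangle$ indexed by $j\in\{0,\dots,L-1\}^d$. Reports $y$ range over the same set. The clients share the state
\[
\sum_j\psi(j)|j\rangle^{\otimes n},\qquad \psi(j)=\prod_{a=1}^d\sqrt{\frac2L}\sin\frac{\pi j_a}L ,
\]
and a client with record $x$ applies the measurement
\begin{equation}\label{eq:povm}
\Lambda_{y|x}=L^{-d}\sum_{j,j'}K_x(\delta j,\delta j')\,e^{2\pi\ii(j-j')^Ty/L}\,|j\rangle\langle j'| .
\end{equation}
Up to the factor $L^{-d}$, this is the matrix of $K_x$ conjugated by a diagonal unitary that does not depend on $x$. So it is PSD and satisfies \eqref{eq:priv}. Summing over $y$ removes the off-diagonal entries and leaves $I$.

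\paragraph{Estimator}
The server computes
\[
\Theta=\frac{2\pi}L\sum_{i=1}^nY_i,\qquad \hat\mu_a=\frac{\sin\Theta_a}{(1-\eta)n\delta}\quad(a\in[d]).
\]
We call this the \textbf{$(\Sigma,\eta,L)$-moment kernel scheme}.

\begin{remark}\label{rmk:split}
Call $\Sigma$ \textbf{splittable} if $W_x=W_x^{\rm P}+W_x^{\rm I}$ with PSD summands, $W^{\rm I}_x=0$ for $x\le v$, and $W_x^{\rm P}\preceq EW_{x'}^{\rm P}$ for all $x,x'$. Such a family is feasible for the high--low matrix. Split off the term $(1-\eta)\phi(k)^\dagger W_x^{\rm I}\phi(k')$ from \eqref{eq:K}, and split \eqref{eq:povm} accordingly. Label the outcomes of this term by $(y,x)$, and the remaining outcomes by $y$. With $\epsilon_0=\epsilon$, the former are invertible (or never occur) and the latter are protected. The server ignores the extra label. We obtain a $(v,\epsilon)$-ULDP scheme with the same error.
\end{remark}

\subsection{Estimation Error and Optimality}
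\begin{proposition}\label{prop:err}
If $n\ge d^2B^2/\eta^3$ and $L\ge n^2$, then for every $P$ the $(\Sigma,\eta,L)$-moment kernel scheme satisfies
\[
n\,\Ex\|\hat\mu-\mu_P\|^2\le\frac{V(\Sigma,P)+15\eta}{(1-\eta)^2}.
\]
\end{proposition}
\begin{proof}
Under $P$, the probability of $y^n$ is
\[
L^{-dn}\sum_{j,j'}\psi(j)\psi(j')K_P(\delta j,\delta j')^n\,e^{2\pi\ii(j-j')^T\sum_iy_i/L}.
\]
Multiply by $e^{\ii\Theta_a}$ and sum over $y^n$. Only terms with $j'\equiv j+e_a\pmod L$ remain. Those that wrap around vanish, because $\psi(j')=0$ when $j'_a=0$. Hence
\begin{equation}\label{eq:char}
\Ex e^{\ii\Theta_a}=\sum_{j:\,j_a\le L-2}\psi(j)\psi(j+e_a)\,K_P(\delta j,\delta j+\delta e_a)^n .
\end{equation}
The weights $\psi(j)\psi(j+e_a)$ are nonnegative and sum to $\cos(\pi/L)$.

Along a step $\delta e_a$, the function $g_u$ changes by at most $2BL\delta^2$. Since $g_u\ge\eta/2$, the squared change of $\sqrt{g_u}$ is at most $(2BL\delta^2)^2/(2\eta)=2\eta\delta^2/d$. Put $b=(1-\eta)\mu_P$. By \eqref{eq:Kexp},
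\begin{equation}\label{eq:step}
K_P(\delta j,\delta j+\delta e_a)=1+\ii\delta b_a-\frac{\delta^2}2s_{a,j},\qquad 0\le s_{a,j}-(1-\eta)(S_P)_{aa}\le\frac{2\eta}d .
\end{equation}
It follows that $0\le s_{a,j}-b_a^2\le V_a$, where
\[
V_a=(S_P)_{aa}-(\mu_P)_a^2+\eta(\mu_P)_a^2+\frac{2\eta}d .
\]
Writing $V=V(\Sigma,P)=\tr S_P-\|\mu_P\|^2$, we have $\sum_aV_a\le V+3\eta$.

Let $z_{a,j}=e^{-\ii\delta b_a}K_P(\delta j,\delta j+\delta e_a)$. By \eqref{eq:step} and Taylor's theorem, $|1-z_{a,j}|\le\delta^2V_a/2+\delta^3|b_a|^3/6$. Since $|z_{a,j}|\le1$, we have $|1-z_{a,j}^n|\le n|1-z_{a,j}|$. With $\theta_a=n\delta b_a$, equation \eqref{eq:char} gives
\[
\Ex(\sin\Theta_a-\sin\theta_a)^2\le2-2\operatorname{Re}\Ex e^{\ii(\Theta_a-\theta_a)}\le\frac{\pi^2}{L^2}+n\delta^2\Big(V_a+\frac{\delta|b_a|^3}3\Big).
\]
Sum over $a$, and use $\|b\|\le1$, $\delta\le\eta$ and the assumption on $n$:
\[
\frac1{n\delta^2}\sum_a\Ex(\sin\Theta_a-\sin\theta_a)^2\le\frac{\pi^2d^2B^2}{n\eta^2}+V+3\eta+\frac\delta3\le V+14\eta .
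\]
Next, $|\sin\theta_a-\theta_a|\le|\theta_a|^3/6$ and $L\ge n^2$ give
\[
\Big(\frac1{n\delta^2}\sum_a(\sin\theta_a-\theta_a)^2\Big)^{1/2}\le\frac{n^{5/2}\delta^2}6\le\frac{\eta^2}{6B^2}.
\]
By Minkowski's inequality,
\[
(1-\eta)^2\,n\,\Ex\|\hat\mu-\mu_P\|^2\le\Big(\sqrt{V+14\eta}+\frac{\eta^2}{6B^2}\Big)^2 .
\]
The right side is at most $V+15\eta$, because $V\le d\bar s\le B$, $B\ge1$ and $\eta\le1/2$.
\end{proof}

Take an optimal $\Sigma$, $\eta=(d^2B^2/n)^{1/3}$ and $L=n^2$. Proposition~\ref{prop:err} gives $nR_n\le V^*+O(n^{-1/3})$, with reports of $2d\log_2n$ bits. Together with Section~\ref{sec:conv}, this proves Theorem~\ref{thm:main}.

\begin{remark}
Entanglement within groups of bounded size suffices to come arbitrarily close to the limit. Fix $\eta$ and a group size $m\ge d^2B^2/\eta^3$. Run the scheme independently in $\lfloor n/m\rfloor$ groups with $L=\max(n,m^2)$, and average the estimates. By \eqref{eq:char} and \eqref{eq:step}, each group has $\Ex\sin\Theta_a=\cos(\pi/L)(m\delta b_a+O(\delta^3))$. Its bias is therefore $O(L^{-2})$, uniformly in $P$. Hence $\limsup_nnR_n\le(V^*+15\eta)/(1-\eta)^2$.
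\end{remark}

\section{Numerical Examples}\label{sec:num}
Table~\ref{tab} evaluates the formulas for distribution estimation under LDP with $35$ symbols.

\begin{table}[h]
\centering
\caption{Leading constants for $w=v=35$.}\label{tab}
\begin{tabular}{|l|cccc|}
\hline
$e^\epsilon$ & $2.5$ & $4$ & $6$ & $16.5$\\ \hline
Classical optimum \eqref{eq:Rk} & $146.8$ & $58.7$ & $31.7$ & $9.07$\\
Lower bound for unentangled quantum messages & $76.5$ & $31.2$ & $17.3$ & $5.64$\\
Optimum with shared entanglement & $73.1$ & $28.4$ & $15.1$ & $4.54$\\ \hline
\end{tabular}
\end{table}

The smallest case with a non-sensitive symbol and a strict gain is $(w,v)=(3,2)$. At $e^\epsilon=2$ the classical value is $6$, while $\MEA=4+\sqrt3+(2-\sqrt3)^2/6\approx5.74$. On the sphere with $d=1000$, the constant \eqref{eq:sphere} is about $26$ at $\epsilon=4$ and $1.36$ at $\epsilon=8$.

\section{Conclusion}\label{sec:concl}
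With shared entanglement, the optimal PUT for linear queries is determined by the constraints that privacy places on first and second moments. One round of classical reports attains it, and quantum messages and interaction add nothing to the leading constant. The classical limits under LDP and ULDP are therefore not consequences of the privacy guarantee alone.

Several questions remain. Our accuracy analysis assumes ideal states and measurements, and the effect of noise on the gain is open. The requirement $n\ge Cd^6$ in Theorem~\ref{thm:sphere} is probably far from optimal. We have also not determined the exact limit for unentangled quantum messages at all $\epsilon$.

\appendices

\section{Proof of Theorem~\ref{thm:uldp}}\label{app:uldp}
We work with $\mu_x=e_x$ and the high--low matrix. We first treat Case (b) with $v\ge2$. The letters $x,x'$ denote sensitive symbols, and $\ell$ denotes a non-sensitive one. Put
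\[
o=\frac1v\sum_{x\le v}e_x,\qquad u_x=e_x-o,\qquad u_\ell=e_\ell-o,\qquad \nu=\|u_x\|^2=\frac{v-1}v .
\]
Then $\sum_xu_x=0$, and $\Pi=\sum_xu_x^{\otimes2}$ is the projection onto the span of the $u_x$. Also $\Pi u_\ell=\Pi o=0$ and $\|u_\ell\|^2=(v+1)/v$.

Fix $\alpha$, and write $s=s_\alpha$, $\zeta=\zeta_\alpha$ and
\[
\gamma=\frac{1-s}2=\frac{1-\alpha}{\alpha E+1-\alpha}\in[0,1],\qquad\lambda=2(1+\beta\zeta^2).
\]
By \eqref{eq:zeta}, $\zeta$ is a root of $(\beta+\beta s-1)\zeta^2-2\tau\zeta+s=0$. Equivalently,
\begin{equation}\label{eq:root}
1+\zeta^2+2\tau\zeta=(1+s)(1+\beta\zeta^2)=\lambda(1-\gamma).
\end{equation}
The radicand in \eqref{eq:zeta} is at least $\tau^2-1$. Hence $|\zeta|\le\zeta_*:=\tau-\sqrt{\tau^2-1}<1$. Note that $2\tau\zeta_*=1+\zeta_*^2$.

We show that every feasible $\Sigma$ has $V(\Sigma,P^{(\alpha)})\ge F(\alpha)$, and that some splittable $\Sigma$ gives equality.

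\subsection{Lower Bound}
Fix $\ell$. Let $f=u_\ell/\|u_\ell\|$, $\hat u_x=u_x/\sqrt\nu$ and $r_x=\sqrt{v-1}\,\hat u_x-f$. Then
\[
\frac1v\sum_xr_x^{\otimes2}=\Pi+f^{\otimes2}\preceq I,\qquad r_x^T(e_x-e_\ell)=\frac{v-1+\sqrt{v+1}}{\sqrt v}.
\]
Evaluate \eqref{eq:feas} for the pair $(x,\ell)$ on $r_x$, and average over $x$. With $\Omega_x=(1-\gamma)I+\gamma r_x^{\otimes2}$, this gives
\begin{equation}\label{eq:dual1}
\frac\alpha v\sum_x\tr\Sigma_x+(1-\alpha)\tr\Sigma_\ell\ge\frac{\alpha E+1-\alpha}{vE}\sum_x\tr(\Omega_x\Sigma_x)+\frac{(1-\alpha)(v-1+\sqrt{v+1})^2}{v(E-1)}.
\end{equation}
Next, for $x\ne x'$ let
\[
\xi_{xx'}=(1-\zeta)u_{x'}-(1+\zeta)u_x+\frac\chi{\sqrt\nu}f,\qquad \chi=-\frac{\lambda\gamma\sqrt{v-1}}{v(\tau-\beta\zeta)}.
\]
Then $\xi_{xx'}^T(e_{x'}-e_x)=2$. Evaluate \eqref{eq:feas} for $(x,x')$ on $\xi_{xx'}$, and sum over ordered pairs:
\begin{equation}\label{eq:dual2}
\sum_x\tr(\Xi_x\Sigma_x)\ge\frac{4Ev(v-1)}{(E-1)^2},\qquad\Xi_x:=\frac1{E-1}\sum_{x'\ne x}\big(E\xi_{x'x}^{\otimes2}-\xi_{xx'}^{\otimes2}\big).
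\end{equation}
To compute $\Xi_x$, write $u_{x'}=-u_x/(v-1)+u_{x'}^\perp$ for $x'\neq x$. The vectors $u_{x'}^\perp$ sum to zero, and $\sum_{x'\ne x}(u_{x'}^\perp)^{\otimes2}=\Pi_x:=\Pi-\hat u_x^{\otimes2}$. We have
\[
\xi_{x'x}=\frac{(1-\beta\zeta)\hat u_x+\chi f}{\sqrt\nu}-(1+\zeta)u_{x'}^\perp,\qquad
\xi_{xx'}=\frac{-(1+\beta\zeta)\hat u_x+\chi f}{\sqrt\nu}+(1-\zeta)u_{x'}^\perp .
\]
Therefore
\begin{align*}
\Xi_x&=(1+\zeta^2+2\tau\zeta)\Pi_x+v(1+\beta^2\zeta^2-2\tau\beta\zeta)\hat u_x^{\otimes2}+v\chi(\tau-\beta\zeta)(\hat u_xf^T+f\hat u_x^T)+v\chi^2f^{\otimes2},\\
\lambda\Omega_x&\succeq\lambda(1-\gamma)\Pi_x+\lambda(1+\gamma(v-2))\hat u_x^{\otimes2}-\lambda\gamma\sqrt{v-1}(\hat u_xf^T+f\hat u_x^T)+\lambda f^{\otimes2}.
\end{align*}
Compare the four coefficients on the right sides. The first ones agree by \eqref{eq:root}. In both lines, $v-2$ times the first plus the second equals $(v-1)\lambda$, so the second ones agree. The third ones agree by the choice of $\chi$. Finally, the equality of the second coefficients gives
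\[
v(\tau-\beta\zeta)^2=v(\tau^2-1)+\lambda(1+\gamma(v-2))>\lambda\gamma^2(v-1),
\]
so $v\chi^2<\lambda$. Thus
\begin{equation}\label{eq:slack}
\lambda\Omega_x-\Xi_x\succeq(\lambda-v\chi^2)f^{\otimes2},\qquad \lambda-v\chi^2>0 .
\end{equation}
Combine \eqref{eq:dual1}, \eqref{eq:dual2} and \eqref{eq:slack}, average over $\ell$, and add $U(\alpha)$. The result is $V(\Sigma,P^{(\alpha)})\ge F(\alpha)$.

\subsection{A Feasible Family Attaining the Bound}
Define
\begin{gather*}
D=\frac{\tau^2-1}{\tau(1-\beta\zeta^2)+(1-\beta)\zeta},\qquad a=\frac{D(\tau-\beta\zeta)}2,\qquad c=D\zeta,\qquad a_1=a+c\nu,\\
\vartheta=\frac{v-1}{v-1+\sqrt{v+1}},\qquad a'=\frac{a_1}E+\frac\nu{\vartheta(E-1)},\qquad b=\frac1{(1-\vartheta)(E-1)},\\
\Sigma_x=a\Pi+c\,u_x^{\otimes2},\qquad\Sigma_\ell=a'\Pi+b\,u_\ell^{\otimes2}.
\end{gather*}
The denominator of $D$ equals $\beta\tau(1-\zeta^2)+(1-\beta)(\tau+\zeta)$. Since $\tau\zeta_*\le1$, it lies in $[\tau-\zeta_*,\tau+1]$. So $\tau-1\le D\le\sqrt{\tau^2-1}$, and
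\begin{equation}\label{eq:ac}
|c|\le\zeta_*\sqrt{\tau^2-1}=\frac{1-\zeta_*^2}2\le\frac12,\qquad a\ge\frac{(\tau-1)^2}2=\frac2{(E-1)^2}.
\end{equation}

\emph{Pairs $(x,x')$.} Let $p=(u_x+u_{x'})/2$ and $q=(u_{x'}-u_x)/2$. They are orthogonal, with $\|p\|^2=\beta/2$ and $\|q\|^2=1/2$. After division by $E-1$, condition \eqref{eq:feas} reads
\begin{equation}\label{eq:pq}
a\Pi+c(pp^T+qq^T)+c\tau(pq^T+qp^T)-(\tau^2-1)qq^T\succeq0 .
\end{equation}
On the orthogonal complement of $p$ and $q$ this holds because $a>0$. In the normalized basis $(p,q)$, the remaining block is
\[
\frac12\begin{bmatrix}2a+c\beta&c\tau\sqrt\beta\\ c\tau\sqrt\beta&2a+c-(\tau^2-1)\end{bmatrix}=\frac{D\tau}2\begin{bmatrix}1&\sqrt\beta\zeta\\ \sqrt\beta\zeta&\beta\zeta^2\end{bmatrix}\succeq0 .
\]
If $v=2$, then $p=0$ and only the lower right entry is present. Adding $E$ times the inequality \eqref{eq:feas} for $(x',x)$ to that for $(x,x')$ gives $\Sigma_x\succeq\frac E{(E-1)^2}(e_x-e_{x'})^{\otimes2}\succeq0$. Evaluating this on $u_x$ gives
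\begin{equation}\label{eq:a1}
a_1\ge\frac{E}{\nu(E-1)^2}.
\end{equation}

\emph{Pairs $(x,\ell)$.} We have $(u_x-u_\ell)^{\otimes2}\preceq u_x^{\otimes2}/\vartheta+u_\ell^{\otimes2}/(1-\vartheta)$. Hence
\[
\frac{\Sigma_x}E+\frac{(e_x-e_\ell)^{\otimes2}}{E-1}\preceq\frac aE\Pi+\Big(\frac cE+\frac1{\vartheta(E-1)}\Big)u_x^{\otimes2}+b\,u_\ell^{\otimes2}\preceq\Sigma_\ell .
\]
The last step uses $u_x^{\otimes2}\preceq\nu\Pi$ and the fact that the bracket is positive by \eqref{eq:ac}. So $\Sigma$ is feasible.

\emph{Value.} We have $\tr\Sigma_x=(v-1)(a+c/v)$ and
\[
\tr\Sigma_\ell=\frac{(v-1)a_1}E+\frac{(v-1+\sqrt{v+1})^2}{v(E-1)}.
\]
Moreover,
\[
\alpha\Big(a+\frac cv\Big)+\frac{(1-\alpha)a_1}E=\frac{\alpha E+1-\alpha}{2E}\big(2a+c(1-\beta s)\big),
\]
and \eqref{eq:root} gives $2a+c(1-\beta s)=D(\tau+\zeta-\beta\zeta(1+s))=(\tau^2-1)/(1+\beta\zeta^2)$. Thus $V(\Sigma,P^{(\alpha)})=F(\alpha)$.

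\subsection{The Family Is Splittable}
All these covariance matrices annihilate the all-ones vector $\mathbf 1$. Each moment matrix therefore equals $[\mathbf 1\ \ I]^TS\,[\mathbf 1\ \ I]$, where $S$ is its lower right block. It suffices to split these blocks. We have
\[
S_\ell=N+(1+b)(e_\ell-go)^{\otimes2},\qquad N=a'\Pi+g\,o^{\otimes2},\qquad g=\frac b{1+b}=\frac1{1+(E-1)(1-\vartheta)}.
\]
Take $N$, which does not depend on $\ell$, as the protected part of $S_\ell$. We must show that $S_x\preceq EN$ and $N\preceq ES_x$. The first inequality follows from $S_x\preceq ES_\ell$ by minimizing the quadratic forms over coordinate $\ell$, which occurs in neither $S_x$ nor $N$.

For the second, both matrices are block diagonal with respect to the plane spanned by $o,u_x$ and the range of $\Pi_x$, and both vanish elsewhere. On the plane, the two eigenvalues of $S_x^{-1}N$ are at least $1/E$, and their product is $ga'/a_1$. They are therefore at most $E$ if $ga'\le a_1$. This condition is equivalent to
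\[
a_1\vartheta\big(1+E(1-\vartheta)\big)\ge\frac{\nu E}{(E-1)^2}.
\]
It follows from \eqref{eq:a1}, because for $v\ge2$,
\[
\vartheta(1+E(1-\vartheta))\ge1-(1-\vartheta)^2\ge1-\frac{v+1}{v^2}\ge\nu^2 .
\]
The range of $\Pi_x$ is nontrivial only if $v\ge3$. There we need $a'\le Ea$, that is,
\[
(E^2-1)a\ge c\nu+\frac\nu\vartheta\cdot\frac E{E-1}.
\]
By \eqref{eq:ac}, the left side is at least $2E/(E-1)$, and $c\nu\le1/2$. Also $\nu/\vartheta=(v-1+\sqrt{v+1})/v\le4/3$ for $v\ge3$. So the inequality holds.

\subsection{Completion of the Proof}
If $v=1$, then \eqref{eq:feas} gives $\tr\Sigma_\ell\ge2/(E-1)$. Equality holds for $\Sigma_1=0$ and $\Sigma_\ell=u_\ell^{\otimes2}/(E-1)$, which is splittable with $N=e_1^{\otimes2}/E$.

For all $1\le v<w$, the infimum of $V(\Sigma,P^{(\alpha)})$ therefore equals $F(\alpha)$, both over feasible families and over splittable families. In particular, $F$ is concave. Both classes are convex and invariant under permutations of $[w]$ that preserve $[v]$. For each class, $\inf_\Sigma V(\Sigma,P)$ is thus concave and invariant in $P$, so it is maximized at some $P^{(\alpha)}$. By Sion's theorem, $\inf_\Sigma\max_PV(\Sigma,P)=\max_\alpha F(\alpha)$ for both classes. The converse in Case (b) now follows from Theorem~\ref{thm:main}. Achievability follows from Remark~\ref{rmk:split} and Proposition~\ref{prop:err}.

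In Case (a), the same symmetry argument shows that the uniform distribution maximizes $V^*(P)$. Take $\alpha=1$, so that $\gamma=\chi=0$, and delete $f$ and all $\Sigma_\ell$ from the first two subsections. They show that the minimum of $\frac1v\sum_x\tr\Sigma_x$ is $2(v-1)E/((E-1)^2(1+\beta\zeta_1^2))$. Adding $1-1/v$ gives the formula. \qed

\section{Proof of Corollary~\ref{cor:strict}}
Expanding \eqref{eq:Rk} gives
\begin{equation}\label{eq:RS}
R^{\rm S}_k=\frac{(v-1)^2}{v(E-1)^2}\Big(\frac{kE^2}{v-k}+\frac{v-k}k+2E\Big)\ge\frac{(v-1)(E^2+1+2(v-1)E)}{v(E-1)^2}=\frac{v-1}v+\frac{2(v-1)E}{(E-1)^2},
\end{equation}
with equality if and only if $v=2$. This settles the comparison for $w=v$. As $v\to\infty$, we have $M^*(v,v,\epsilon)/v\to4E/(E-1)^2$ and $\zeta_1\to\tanh(\epsilon/4)$, which gives the limiting ratio. For $v=1$, (P1) shows that $M(\alpha,t)=F(\alpha)$.

Now let $2\le v<w$. Let $\alpha$ maximize $F$, and let $t$ minimize $M(\alpha,\cdot)$, with $t$ a point mass if $\alpha=1$. It suffices to show that $M(\alpha,t)>F(\alpha)$.

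Suppose that $t$ is not a point mass, so that $\alpha<1$. The conditional covariances $\Sigma$ of the estimate in (P2) are feasible, and $V(\Sigma,P^{(\alpha)})=M(\alpha,t)$. By (P2), $f^T\Sigma_xf>0$ for sensitive $x$. The lower bound of Appendix~\ref{app:uldp} is then strict, by \eqref{eq:slack}.

Suppose instead that $t=e_k$. By $k(v-k)\le v^2/4$ and the Cauchy--Schwarz inequality,
\[
\frac{v(v-1)^2}{k(v-k)}\ge2(v-1),\qquad \frac{(v-1)^2}{v-k}+\frac{v+1}k\ge\frac{(v-1+\sqrt{v+1})^2}v .
\]
The first inequality is strict if $v\ge3$, and the second is strict if $v=2$. Together with \eqref{eq:RS} and (P1), this gives $M(\alpha,e_k)>F(\alpha)$, unless $v=2$ and $\alpha=1$. That case cannot occur, since for $v=2$ we have $F'(1)=-1-\sqrt3/(E-1)<0$. \qed

\section{Proof of Proposition~\ref{prop:prod}}
Fix a client and drop its index. Let $P$ be uniform, and restrict to the support of $\rho_P$. On Hermitian operators define the inner product $\langle X,Y\rangle=\tr(\rho_P^{-1/2}X\rho_P^{-1/2}Y)$. It is nonnegative when $X,Y\succeq0$, and $\langle\rho_P,X\rangle=\tr X$.

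Let $\Gamma=\frac1v\sum_x\langle\rho_x-\rho_P,\rho_x-\rho_P\rangle$. The average of $\langle\rho_x,\rho_x\rangle$ is $1+\Gamma$, and the average of $\langle\rho_x,\rho_{x'}\rangle$ over $x\ne x'$ is $1-\Gamma/(v-1)$. Averaging $\langle E\rho_{x'}-\rho_x,E\rho_x-\rho_{x'}\rangle\ge0$ over these pairs gives
\[
\Gamma\le\Gamma_*:=\frac{(v-1)(E-1)^2}{(E-1)^2+2vE}.
\]
Let $\kappa>1$ and $P_x\le\kappa P'_x$ for all $x$. Write $\rho_{P'}=\sum_a\lambda_a|a\rangle\langle a|$. The Fisher information of any joint measurement in direction $h$ is at most the sum over clients of their quantum Fisher informations \cite{bc}. Each of these is
\[
\sum_{a,b}\frac{2|\langle a|\rho_h|b\rangle|^2}{\lambda_a+\lambda_b}\le\tr(\rho_{P'}^{-1/2}\rho_h\rho_{P'}^{-1/2}\rho_h)\le\kappa\langle\rho_h,\rho_h\rangle ,
\]
where the last step uses $\rho_{P'}^{-1/2}\preceq\sqrt\kappa\,\rho_P^{-1/2}$. Summing over an orthonormal basis of $\vec\Delta_v$ gives $\tr J_{P'}\le n\kappa v\Gamma_*$. By Lemma~\ref{lem:vt} and the inequality $\tr(J^{-1})\ge(v-1)^2/\tr J$, the Bayes risk under a prior $\varpi$ supported on such $P'$ is at least
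\[
\frac{(v-1)^2}{n\kappa v\Gamma_*+\tr J_\varpi}.
\]
This holds for every value of the public randomness. Let $n\to\infty$ and then $\kappa\downarrow1$. The last claim follows from $\beta\zeta_1^2>0$ for $v\ge3$. \qed

\section{Proof of Theorem~\ref{thm:sphere}}
Let $g=1/(E-1)$ and $r=\sqrt{(d+E-1)/(dE)}\in[E^{-1/2},1]$. The right side of \eqref{eq:sphere} equals $1+dE(1+r)^2/(E-1)^2$.

\subsection{Achievability}
Take $\Sigma_x=aI+c\,xx^T$, where $c=g(1+r)/r$ and $a=rc(1+c)$. For unit vectors $x,x'$, put $p=(x+x')/2$, $q=(x'-x)/2$ and $y=\|q\|^2=1-\|p\|^2$. Then $p\perp q$, and \eqref{eq:feas} is \eqref{eq:pq} with $\Pi$ replaced by $I$. It suffices to show that
\[
\begin{bmatrix}a+c(1-y)&c\tau\sqrt{y(1-y)}\\ c\tau\sqrt{y(1-y)}&a+cy-(\tau^2-1)y\end{bmatrix}\succeq0 .
\]
The upper left entry is positive. Since $\tau^2-1=4g(1+g)$, we have $a(a+c)=(\tau^2-1)c(1+c)(1+r)^2/4$. The determinant is therefore
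\[
a(a+c)-(\tau^2-1)\big(ay+c(1+c)y(1-y)\big)=(\tau^2-1)c(1+c)\Big(y-\frac{1+r}2\Big)^2\ge0 .
\]
So $\Sigma$ is feasible. Using $dg+1=r^2d(1+g)$, we get
\[
V(\Sigma,P)\le1+da+c=1+g(1+r)\Big(d(1+g)+\frac{dg+1}r\Big)=1+\frac{dE(1+r)^2}{(E-1)^2}.
\]
Proposition~\ref{prop:err} gives the upper bound in \eqref{eq:sphere}.

If $\epsilon\ge1$, then $g\le1$ and $g/r\le\sqrt E/(E-1)\le1$. So $a$ and $c$ are bounded by absolute constants, and $B=O(d^2)$. Also, \eqref{eq:sphere} is $O(1+de^{-\epsilon})$ in this range. Proposition~\ref{prop:err} with $\eta=1/2$ gives the finite-sample claim.

\subsection{Converse}
Fix $\iota\in(0,1/2)$. Let $x\mapsto[x]$ be a measurable map from the sphere to a finite subset of it, with $\|x-[x]\|\le\iota$. A protocol on the sphere restricts to this subset, where Theorem~\ref{thm:main} applies. Let $\Sigma$ be feasible on the subset.

Let $(X,X')$ be a uniformly rotated pair of unit vectors with $\langle X,X'\rangle=-r$. For $d=1$ this means a uniform sign and its negative. Both vectors are uniform. The identities $1-r^2=(d-1)(E-1)/(dE)$ and $r^2=1/E+(E-1)/(dE)$ give
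\[
\Ex[XX^T\mid X']=\frac1EX'X'^T+\frac{E-1}{dE}I .
\]
We have $\langle X,[X]-[X']\rangle\ge1+r-2\iota>0$. Evaluate \eqref{eq:feas} for the pair $([X],[X'])$ on the vector $X$, and take expectations:
\[
\frac{E-1}d\,\Ex\tr\Sigma_{[X]}=\Ex\big[X^T(E\Sigma_{[X']}-\Sigma_{[X]})X\big]\ge\frac E{E-1}(1+r-2\iota)^2 .
\]
Let $P$ be the distribution of $[X]$. Its mean has norm at most $\iota$. Hence
\[
V(\Sigma,P)\ge1-\iota^2+\frac{dE(1+r-2\iota)^2}{(E-1)^2}.
\]
Apply Theorem~\ref{thm:main} and let $\iota\to0$. \qed

\end{document}
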